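\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb R}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem*{calclemma}{Lemma A.1}

\begin{document}
\title{A Short Proof of the Extraction Laws\\ for Accelerated Extremum Seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Metsch, Neuhauser, Jouffroy, Laleg-Kirati and Reger found two formulas that
extract the minimizer and the decay factor of an extremum seeking (ES) loop
from four samples. We give a short proof of both in their model, which has a
quadratic objective, no noise and an idealized high-pass filter. The proof
rests on a half-period symmetry and discards no term of the loop equation. For
small dither amplitudes it yields explicit error bounds that are uniform in
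time and over all nonperiodic solutions on $[0,\infty)$.
\end{abstract}

\section{Introduction}
Extremum seeking goes back to Leblanc (see \cite{leblanc}). It steers a plant
towards an optimum by correlating the output with a sinusoidal dither added to
the input; a standard reference is \cite{book}. A small dither disturbs the
plant little but makes the loop slow. How the tuning affects convergence is
analyzed in \cite{nesic}, and fixed-time schemes are designed in
\cite{poveda}. Metsch et al.\ \cite{source} leave the loop unchanged and, in
the spirit of Richardson extrapolation, compute its limit from the transient.
Their main result, Proposition III.1, consists of two such extraction laws.
Its proof, the only one we know of, deletes a term of order $\epsilon^2$,
where $\epsilon$ is the dither amplitude, and integrates the remaining
Bernoulli equation. It then applies a structure lemma to the resulting
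integral, eliminates the unknowns from a nonlinear system, and selects a root
of a quadratic by a case distinction. The effect of the deleted term on the
two laws is not estimated.

In this article, we replace these steps by one observation. Let $z$ be the
reciprocal of the deviation from the small periodic solution of the loop, and
let $T$ be the dither period. By symmetry, $z(t)+z(t+T/2)$ solves a
\emph{homogeneous} linear equation. Hence the increments of $z$ over
successive periods form a geometric progression, from which both laws can be
read off. The same function also controls the error terms.

The tools are classical. Linearizing a Riccati equation by means of a
particular solution is due to Euler, and the role of cross-ratios for such
equations is well known (see e.g.\ \cite{ince}, Chapter II). The reciprocal
substitution is applied to the truncated equation in \cite{source}.
Half-period maps are a standard device for symmetric forced systems (see e.g.\
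\cite{swift}). Recently, Karafyllis and Krsti\'c \cite{kk} obtained attracting
periodic solutions of scalar ES loops, including the quadratic case, and
estimated their size. We therefore claim no novelty for the existence of the
periodic solution, although we prove the version that we need.

We first recall the two laws and identify sequences on which they are exact.
We then prove the main result, deduce an exact variant, and evaluate the bounds
for the parameters simulated in \cite{source}. Two short estimates are proved
in the appendix.

\section{Preliminaries}
\subsection{Problem formulation}
The objective is $f(x)=a+b(x-L)^2$ and the dither is $\epsilon\sin(\omega t)$
with $\omega>0$. As in \cite{source}, the high-pass filter is taken to remove
the constant $a$ and nothing else. The noise-free loop is then
\begin{equation}\label{loop}
\dot x=-b\big(x-L+\epsilon\sin(\omega t)\big)^2\sin(\omega t).
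\end{equation}
This is Equation (7) of \cite{source}, including its $\epsilon^2$-term. Given
samples $x_0,\dots,x_3$, we put
\begin{align}
\Lambda(\vartheta)&:=\frac{(x_0-x_1)x_2+\vartheta x_0(x_2-x_1)}
{x_0-(1+\vartheta)x_1+\vartheta x_2},\label{Lambda}\\
g&:=\frac{(x_0-x_1)(x_2-x_3)}{(x_1-x_2)(x_0-x_3)},\label{g}\\
\hat\theta&:=\frac{1-g}{2g}-\frac1{2g}\sqrt{(g-1)^2-4g^2}.\label{hat}
\end{align}
With $T:=2\pi/\omega$, $\theta:=e^{-\epsilon bT}\in(0,1)$ and $x_n:=x(t+nT)$,
the extraction laws of \cite{source} read
\begin{equation}\label{laws}
L=\Lambda(\theta)+\mathcal O(\epsilon^2),\qquad
\theta=\hat\theta+\mathcal O(\epsilon^2).
\end{equation}
The denominator of $\Lambda(\theta)$ is itself of order $\epsilon^2$. Knowing
the samples up to $\mathcal O(\epsilon^2)$ is therefore not enough to prove
\eqref{laws}, and we work with exact identities instead.

\subsection{Accelerated convergence}
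All the algebra that we need is contained in the following example.

\begin{lemma}\label{algebra}
Let $\ell\in\R$, $\lambda\in(0,1)$ and $d\neq0$. Suppose that
$x_n=\ell+1/z_n$, where $z_n\neq0$ and $z_{n+1}-z_n=d\lambda^{-n}$. Then
$\hat\theta=\lambda$ and, whenever $\lambda z_2\neq\vartheta z_0$,
\begin{equation}\label{identity}
\Lambda(\vartheta)=\ell+\frac{\lambda-\vartheta}{\lambda z_2-\vartheta z_0}.
\end{equation}
\end{lemma}
\begin{proof}
Since $x_m-x_n=(z_n-z_m)/(z_mz_n)$, we have
\[
g=\frac{(z_1-z_0)(z_3-z_2)}{(z_2-z_1)(z_3-z_0)}
 =\frac1{\lambda^{-1}+1+\lambda}>0 .
\]
Thus \eqref{hat} becomes
$\hat\theta=\frac12(\lambda^{-1}+\lambda)-\frac12(\lambda^{-1}-\lambda)=\lambda$.
Next, $\Lambda(\vartheta)$ is the weighted mean of $x_2$ and $x_0$ with weights
$x_0-x_1$ and $\vartheta(x_2-x_1)$. Multiplying by $\lambda z_0z_1z_2/d$ turns
these weights into $\lambda z_2$ and $-\vartheta z_0$, which gives
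\eqref{identity}.
\end{proof}

\section{Theory}
We now show that the samples of the loop are exactly of the form considered in
Lemma \ref{algebra}.

\subsection{Basic model}
\begin{proposition}\label{main}
Let $\sigma:=\epsilon b/\omega\in(0,\frac18)$ and let $x:[0,\infty)\to\R$ be a
solution of \eqref{loop} that is not $T$-periodic. For any $t\geq0$, put
$x_n:=x(t+nT)$. Then $\Lambda(\theta)$ and $\hat\theta$ are well defined, and
\[
|\Lambda(\theta)-L|\leq\frac{24|b|}{\omega}\,\epsilon^2,\qquad
|\hat\theta-\theta|\leq40\sigma^3 .
\]
\end{proposition}

This contains \eqref{laws} and improves the second law by one order. The
hypotheses are implicit in \cite{source}: $\sigma>0$ is the condition
$\theta<1$ used there, $\sigma<\frac18$ holds as $\epsilon\to0$, and for a
$T$-periodic solution \eqref{Lambda} and \eqref{g} read $0/0$.

\begin{proof}
Replace $t$ by $\omega t$ and $x$ by $\frac b\omega(x-L)$. This leaves $g$ and
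$\theta$ unchanged, and the weighted mean $\Lambda$ transforms like $x$. We may
therefore assume $L=0$, $b=\omega=1$ and $\epsilon=\sigma$, so that $T=2\pi$
and
\begin{equation}\label{normal}
\dot x=-(x+\epsilon\sin t)^2\sin t .
\end{equation}
By Lemma A.1 in Appendix A, \eqref{normal} has a solution $p$ with
\begin{equation}\label{p}
\begin{gathered}
p(t+\pi)=-p(t),\qquad |p|\leq4\epsilon^2,\\
\Big|\int_0^\pi p(t)\sin t\,dt\Big|\leq10\epsilon^3 .
\end{gathered}
\end{equation}
Define
\[
\alpha:=2(p+\epsilon\sin t)\sin t,\quad
\mu:=e^{\int_0^\pi\alpha\,dt},\quad \lambda:=\mu^{-2}.
\]
The function $\alpha$ is $\pi$-periodic, and \eqref{p} gives
$|\log\mu-\pi\epsilon|\leq20\epsilon^3<\epsilon$. As
$\theta=e^{-2\pi\epsilon}$, it follows that
\begin{equation}\label{multiplier}
\lambda\in(0,1),\qquad|\lambda-\theta|\leq40\epsilon^3 .
\end{equation}

Since $x$ is not $T$-periodic, uniqueness shows that it never meets $p$. Hence
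$z:=1/(x-p)$ has constant sign on $[0,\infty)$, and by \eqref{normal} it solves
\[
\dot z=\alpha z+\sin t .
\]
A shift by $\pi$ preserves $\alpha$ and reverses the sign of $\sin t$.
Therefore
\[
w(t):=z(t)+z(t+\pi)\quad\text{solves}\quad\dot w=\alpha w ,
\]
and so $w(t+\pi)=\mu w(t)$. Consequently
\[
z(t+2\pi)-z(t)=w(t+\pi)-w(t)=(\mu-1)w(t).
\]
With $z_n:=z(t+2\pi n)$, this means that
\begin{equation}\label{geometric}
x_n=p(t)+\frac1{z_n},\qquad z_{n+1}-z_n=(\mu-1)w(t)\lambda^{-n}.
\end{equation}
Lemma \ref{algebra} gives $\hat\theta=\lambda$, so \eqref{multiplier} is the
second claim.

For the first claim we bound the denominator in \eqref{identity}. By
\eqref{geometric},
\[
\lambda z_2-\theta z_0=(\mu-1)(1+\lambda)w(t)+(\lambda-\theta)z_0 .
\]
Here $|z_0|<|w(t)|$ because $z$ has constant sign. For the same reason, as we
check in Appendix B,
\begin{equation}\label{w}
|w(t)|>1\qquad\text{for all }t\geq0 .
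\end{equation}
Using $\mu-1\geq\log\mu\geq\pi\epsilon-20\epsilon^3$ and \eqref{multiplier},
we get
\[
|\lambda z_2-\theta z_0|\geq(\pi\epsilon-60\epsilon^3)|w(t)|\geq2\epsilon .
\]
Now \eqref{identity} yields
$|\Lambda(\theta)|\leq4\epsilon^2+40\epsilon^3/(2\epsilon)=24\epsilon^2$.
Undoing the scaling gives the first claim.
\end{proof}

\subsection{Using the extracted decay factor}
When $b$ is unknown, the scheme of \cite{source} inserts $\hat\theta$ into
\eqref{Lambda}. The proof above also determines the error of this scheme. We
write $\Lambda_t$ for \eqref{Lambda} formed from the samples $x(t+nT)$.

\begin{corollary}\label{exact}
Under the assumptions of Proposition \ref{main}, $\hat\theta$ does not depend
on $t$. Moreover, $|\Lambda_t(\hat\theta)-L|\leq4|b|\epsilon^2/\omega$ and
\begin{equation}\label{exactlaw}
L=\tfrac12\big(\Lambda_t(\hat\theta)+\Lambda_{t+T/2}(\hat\theta)\big).
\end{equation}
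\end{corollary}
\begin{proof}
In the scaled variables, $\hat\theta=\lambda$ and $z_2\neq z_0$. Hence
\eqref{identity} gives $\Lambda_t(\hat\theta)=p(t)$, and both assertions follow
from \eqref{p}.
\end{proof}

The law \eqref{exactlaw} has no error term. It uses seven samples, all from the
interval $[t,t+3T]$ that the original scheme already requires.

\section{Comparison with simulations}
We report no new simulations. The noise-free experiment in \cite{source} uses
$T=3$, $b=2$ and $\epsilon=0.01$, so that $\sigma\approx0.0095$. For these
values our bounds give $|\hat\theta-\theta|<3.5\cdot10^{-5}$ and
$|\Lambda_t(\hat\theta)-L|<3.9\cdot10^{-4}$. The accelerated output is observed
there to oscillate about $L$ with an amplitude of order $\epsilon^2$. By the
proof of Corollary \ref{exact}, this output is precisely the periodic solution
of the loop that corresponds to $p$.

\section{Summary and outlook}
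Both extraction laws follow from the geometric progression \eqref{geometric}.
No solution formula, structure lemma or case distinction is needed, and the
error terms are proved for the full equation \eqref{loop}. We have not treated
noise, a filter with dynamics of its own, or the drifting optimum also studied
in \cite{source}. It would be interesting to know whether a version of
\eqref{exactlaw} remains accurate in these settings.

\section*{Appendix}
\subsection*{A. Calculus Lemma}
\begin{calclemma}
For $0<\epsilon<\frac18$, Equation \eqref{normal} has a solution $p:\R\to\R$
satisfying \eqref{p}.
\end{calclemma}
\begin{proof}
On $[0,\pi]$, solutions are nonincreasing, and $|\dot x|\leq4\epsilon^2\sin t$
as long as $|x|\leq\epsilon$. A solution with $x(0)\in[0,4\epsilon^2]$ can thus
fall by at most $8\epsilon^2<\epsilon$, so it exists on $[0,\pi]$ and stays in
$(-\epsilon,\epsilon)$. The continuous map $x(0)\mapsto x(0)+x(\pi)$ is
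$\leq0$ at $0$ and $\geq0$ at $4\epsilon^2$. A zero of it gives a solution $p$
with $p(\pi)=-p(0)$, and $|p|\leq p(0)\leq4\epsilon^2$ by monotonicity. As
\eqref{normal} is invariant under $(t,x)\mapsto(t+\pi,-x)$, the rule
$p(t+\pi)=-p(t)$ extends $p$ to a solution on $\R$.

Integrating by parts and using $\int_0^\pi\sin^3t\cos t\,dt=0$, we find
\begin{align*}
\int_0^\pi p\sin t\,dt&=\int_0^\pi\dot p\cos t\,dt\\
&=-\int_0^\pi p\,(p+2\epsilon\sin t)\sin t\cos t\,dt .
\end{align*}
Since $|p+2\epsilon\sin t|\leq\frac52\epsilon$ and
$\int_0^\pi|\sin t\cos t|\,dt=1$, this is at most $10\epsilon^3$ in absolute
value.
\end{proof}

\subsection*{B. Proof of Equation \eqref{w}}
As $z$ has constant sign, we have $0<z/w<1$. Moreover,
$\frac d{dt}(z/w)=\sin t/w$. On an interval $I=[k\pi,(k+1)\pi]$ with an integer
$k\geq0$, this derivative does not change sign. Hence
\[
\int_I\frac{|\sin t|}{|w|}\,dt<1 .
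\]
Since $\int_I|\sin t|\,dt=2$, we must have $|w|>2$ somewhere on $I$. Finally,
$\dot w=\alpha w$ and
$\int_I|\alpha|\,dt\leq\pi\epsilon+16\epsilon^2<\log2$, so $|w|>1$ on all of
$I$.\hfill$\square$

\end{document}
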